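# On the signal size required by the thresholded LASSO and thresholded Basis Pursuit: a fourth root law

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider the model $Y=X\beta^*+\varepsilon$, where $X$ is an $n\times p$ matrix with unit columns and the noise is Gaussian with level $\sigma$. Tardivel and Bogdan proved that the thresholded LASSO and thresholded basis pursuit recover the sign of a sufficiently large signal exactly when it is identifiable. We ask how large the signal must be when, as in their identifiability curve, its $r$ nonzero components have uniformly random signs. Under sparse eigenvalue conditions, the known guarantees require components of order $\sigma\sqrt{r\log p}$. We obtain the following answer.

**Under a sparse Riesz condition whose constant is polylogarithmic in $p$, the thresholded LASSO needs, for the worst design and support, components of size $\sigma r^{1/4}$ up to logarithmic factors.**

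Sufficiency is proved for a tuning parameter of order $\sigma\sqrt{\log p}$. Necessity holds for all tuning parameters at once, including basis pursuit. We construct designs with $p>n$, $p/n\to1$ and polylogarithmic sparse condition number, whose identifiability curve equals 1 up to a sparsity proportional to $n$. At a sparsity $p/\mathrm{polylog}(p)$, for almost all sign vectors, no tuning parameter and no threshold recover the sign of a signal bounded by $\sigma p^{1/4}$. On these designs, the optimality conditions of the LASSO simulate a sorting network.

**Keywords:** Basis pursuit, Identifiability curve, LASSO, Lower bound, Random signs, Sign estimation.

## 1 Introduction

We work in the linear model
$$Y=X\beta^*+\varepsilon,\qquad \varepsilon=\sigma\xi,\quad \xi\sim\mathcal N(0,Id_n),$$
where the columns $X_1,\dots,X_p$ have unit Euclidean norm. For $\lambda>0$, the LASSO $\hat\beta(\lambda)$ minimizes $\frac12\|Y-X\beta\|_2^2+\lambda\|\beta\|_1$. Basis pursuit, denoted $\hat\beta(0)$, minimizes $\|\beta\|_1$ subject to $X\beta=Y$. The thresholded estimator $\hat\beta^\tau(\lambda)$ replaces by zero the components whose absolute value is at most $\tau$.

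A vector $\beta^*$ is *identifiable* when it is the only minimizer of $\|\beta\|_1$ subject to $X\beta=X\beta^*$. Tardivel and Bogdan [16] fix $X$ and multiply $\beta^*$ by a factor tending to infinity. They show that a suitable threshold then recovers $\mathrm{sign}(\beta^*)$ if and only if $\beta^*$ is identifiable. They summarize a design by its *identifiability curve*, which gives for each $r$ the proportion of identifiable sign vectors with $r$ nonzero components. Their theorem does not say how large the factor must be.

Two kinds of quantitative results are available.

- Under incoherence assumptions, components of order $\sigma\sqrt{\log p}$ suffice. See Lounici [13], and Candès and Plan [5] for random supports and signs.
- Under sparse eigenvalue assumptions only, the guarantees of Meinshausen and Yu [14] and van de Geer, Bühlmann and Zhou [19] require $\sigma\sqrt{r\log p}$. Zhang [23] discusses the factor $\sqrt r$ and removes it by changing the estimator.

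Lower bounds for the LASSO such as [3, 15, 24] concern prediction or $l^2$ loss. Chen, Li, Tian and Zhu [6] show that sup-norm recovery is harder when the signal and the noise may depend on the design. In our setting both are drawn independently of it.

One could hope that random signs remove the factor $\sqrt r$ entirely. We show that they reduce it to $r^{1/4}$ and, when the conditioning is allowed to be polylogarithmic, no further.

Several ingredients are borrowed. The exponent $1/4$ is that of the classical example showing that Euclidean Lipschitz functions on the discrete cube need not concentrate [12]. Sorting is used as a nonexpansive map in [1], and comparator networks are encoded by convex constraints in [10]. Appending columns to a design so that basis pursuit can absorb the noise appears in [9, 11]. The main work here is to realize a non-concentrated function inside the LASSO, with normalized columns, a random support, Gaussian noise and an arbitrary tuning parameter.

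### 1.1 Organization of the article

Section 2 gives the upper bound (Theorem 1). Section 3 gives the lower bound (Theorem 2) and describes the design. Section 4 concludes, and the proofs are in the appendix.

### 1.2 Notations and assumptions

- We write $s=\mathrm{sign}(\beta^*)$, $\mathcal A=\mathrm{supp}(s)$ and $r=|\mathcal A|$. We assume $r\ge1$ and $p\ge3$. The vector $s$ is independent of $\xi$.
- We set $J_s(h)=\sum_{j\in\mathcal A}s_jh_j+\sum_{j\notin\mathcal A}|h_j|$.
- $\mathrm{Sign}(x)$ is the subdifferential of $|\cdot|$ at $x$, and $[x]$ is the projection of $x$ onto $[-1,1]$.
- General position is meant as in [18]: any $n+1$ or fewer columns, with arbitrary signs, are affinely independent.
- Constants in $O(\cdot)$ are absolute.

## 2 A signal of order $r^{1/4}$ suffices for most signs

**Definition 1.** *Let $r\le m\le p/2$. The design is $(\kappa,m)$-stable at $\mathcal A$ if every $h$ with at most $2m$ nonzero components satisfies:*

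1. $\|h\|_2\le\kappa\|Xh\|_2$;
2. *if $\|Xh\|_2^2\le3\|h_{\mathcal A}\|_1$, then fewer than $m$ indices $j$ satisfy $|X_j'Xh|\ge1$.*

This is implied by the sparse Riesz condition of Zhang and Huang [22], in the form
$$\text{any $2m$ columns have singular values in }[1/\kappa,\kappa],\qquad m\ge10\kappa^4r.\tag{1}$$
Indeed, the premise of item 2 gives $\|Xh\|_2\le3\kappa\sqrt r$. If $m$ indices had $|X_j'Xh|\ge1$, we would get $m\le\kappa^2\|Xh\|_2^2\le9\kappa^4r$.

**Theorem 1.** *Let $X$ be $(\kappa,m)$-stable at $\mathcal A$. Then every vector with support $\mathcal A$ is identifiable. Moreover, let $s_{\mathcal A}$ be uniform on $\{-1,1\}^r$, let $\lambda>0$ satisfy $\lambda\ge4\sigma\sqrt{\log p}$, and set*
$$\tau=3\kappa^2\lambda\,(r\log p)^{1/4}.$$
*With probability at least $1-8/p$, every $\beta^*$ with sign $s$ and $\min_{j\in\mathcal A}|\beta_j^*|>2\tau$ satisfies*
$$\|\hat\beta(\lambda)-\beta^*\|_\infty\le\tau\qquad\text{and}\qquad \mathrm{sign}(\hat\beta^\tau(\lambda))=s.$$

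## 3 The exponent $1/4$ cannot be improved

**Theorem 2.** *There is a sequence of $n\times p$ designs with unit columns in general position, with $n<p$, $p\to\infty$ and $p/n\to1$, for which the following holds with $m=\lfloor n/200\rfloor$ and some $\kappa\le(\log p)^{500}$.*

**Identifiability:** *Any $2m$ columns have singular values in $[1/\kappa,\kappa]$, and $X$ is $(\kappa,m)$-stable at every support of size at most $n/10^5$. In particular, the identifiability curve equals 1 up to this sparsity.*

**Failure of sign recovery:** *There is $r=o(p)$, with $r\ge p/(\log p)^{53}$, such that the following holds with probability tending to 1 when $s$ is uniform among the sign vectors with $r$ nonzero components. Simultaneously for all $\lambda,\sigma\ge0$ not both zero, and all $\beta^*$ with sign $s$:*

- *(i) either $\mathrm{sign}(\hat\beta_{\mathcal A}(\lambda))\ne s_{\mathcal A}$, or $\max_{j\notin\mathcal A}|\hat\beta_j(\lambda)|\ge\max(\lambda,\sigma)\,p^{1/4}$;*
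- *(ii) if $\|\beta^*\|_\infty\le\max(\lambda,\sigma)\,p^{1/4}$, then $\mathrm{sign}(\hat\beta^\tau(\lambda))\ne s$ for every $\tau\ge0$.*

**Sparse Riesz condition:** *Statements (i) and (ii) also hold with probability tending to 1 for uniform signs on a certain fixed support whose size satisfies (1).*

By the last part, no guarantee of the form $\sigma r^{\alpha}(\kappa\log p)^{O(1)}$ with $\alpha<1/4$ can hold under (1), whatever the tuning parameter. Since the conclusions are simultaneous in $\lambda$ and $\tau$, they cover cross-validation, knockoff thresholds and oracle choices. Statement (i) shows that the threshold must be at least $\sigma p^{1/4}$ even for an arbitrarily large signal.

Theorem 1 also applies to these designs. For them, the required signal size is therefore $\sigma p^{1/4}$ up to logarithmic factors.

The obstruction comes from the estimator. Under item 1 of Definition 1, the standard analysis of exhaustive search over supports of size $r$ (see e.g. [21]) requires only components of order $\kappa\sigma\sqrt{\log p}$.

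### 3.1 Example

Let $\ell$ be a large integer and set
$$N=2^\ell,\quad D=\ell^3,\quad\delta=\ell^{-13},\quad\theta=\delta^4,\quad L=\delta^{-7},\quad\Lambda=L^4,\quad\gamma=\frac{\delta}{L\Lambda}.$$

**A counting network.** A *token* is an element of $\{-1,0,1\}$. A *gate* maps two tokens $(a,b)$ to $([a+b],\,a+b-[a+b])$.

**Lemma 1.** *There is a network with at most $D$ layers of disjoint gates on $N$ tokens that does the following. On an input with sum $\Sigma$, it outputs $|\Sigma|$ tokens equal to $\mathrm{sign}(\Sigma)$, followed by zeros.*

We represent a token by two bits in $\{-1,1\}$ whose mean is the token. A gate becomes a map $T:\{-1,1\}^5\to\{-1,1\}^4$. The first four inputs represent $a$ and $b$. The output tokens $1,-1,0$ are written $(1,1)$, $(-1,-1)$, $(x_5,-x_5)$, where $x_5$ is the fifth input.

The map $T$ is odd. Changing one of its first four inputs changes exactly one output bit. The *free inputs* of the network are the $2N$ initial bits and the fifth input of each gate.

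Let $P\subset\mathbb R^9$ be the convex hull of the graph of $T$. It is symmetric, so we can write
$$P+[-\delta,\delta]^9=\{z:\ |a'z|\le1\text{ for all }a\in\mathcal N\},$$
where $|\mathcal N|=O(1)$ and $\|a\|_1\le1/\delta$ for all $a\in\mathcal N$.

**Nodes.** Each gate has five input nodes and four output nodes. To each free input we attach a *chain* of $L$ further nodes. Each input node $i$ has a predecessor $i^-$, which is either the output node wired to it or the last node of its chain.

Set $\eta_i=1$ if $i^-$ belongs to a chain. Otherwise, if the gate of $i$ lies in layer $k$, set
$$\eta_i=\eta^{(k)}:=\frac{2D-k}{8D^2}.$$
For a vector $z$ indexed by the nodes, define $Rz$ by
$$(Rz)_o=\delta z_o,\qquad (Rz)_i=z_i-(1+\eta_i)z_{i^-},\qquad (Rz)_k=L(z_k-z_{k-1})$$
at output nodes $o$, input nodes $i$ and the nodes $k=1,\dots,L$ of a chain, with $z_0=0$. The absolute row and column sums are at most $3L$ for $R$ and at most $3/\delta$ for $R^{-1}$.

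**Tests.** A *test* $f$ consists of a vector $a_f$ indexed by the nodes and a number $\nu_f>0$. There are three kinds.

- For each gate and each $a\in\mathcal N$, there are $L$ *facet tests*, with $a_f=a$ on the nodes of the gate and $\nu_f=\delta L$.
- For each node $k$ of each chain, there is one *chain test*, with $a_f=e_k$ and $\nu_f=\delta/L^2$.
- There is one *read-out test*, labelled $0$. Let $w=\lceil\sqrt N/\ell\rceil$, let $V$ be the $2w$ output nodes that carry the first $w$ final tokens, and let $v=\sqrt{2w}$. We take $a_0=\mathbf 1_V/v$ and $\nu_0=\delta/L^2$.

**The core matrix.** The matrix $K$ has one row per node and, for each test $f$, rows labelled $f,(f,0),\dots,(f,L)$. For each test it has a column $K_f$ and $L$ *anchor* columns:
$$K_f=\frac{(R')^{-1}a_f+\sqrt{\nu_f}\,e_f}{\Lambda}+\pi_fe_{f,0},\qquad K_{f,k}=\bar\gamma\,e_{f,0}+\gamma\,e_{f,k}\quad(1\le k\le L).$$
Here $\bar\gamma=\sqrt{1-\gamma^2}$, and $\pi_f\in[0,1]$ is chosen so that $\|K_f\|_2=1$.

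The size $d\times q$ of $K$ satisfies $N\le q\le d\le NL^3$. Each column has a row of its own with an entry at least $\gamma$. The node rows have operator norm at most 1, and the rows $(f,0)$ have operator norm at most $\sqrt{L+1}$. Hence
$$\gamma\|h\|_2\le\|Kh\|_2\le L\|h\|_2.\tag{2}$$

**The design.** Let $n=dL^{24}$, let $G$ be an $n\times d$ matrix with independent $\mathcal N(0,1/n)$ entries, and let $c_j=\|GK_j\|_2$. The design is
$$X=\big(\,GK\,\mathrm{diag}(1/c_j)\ \big|\ Id_n\,\big),\qquad p=q+n,$$
for a suitable realization of $G$.

## 4 Conclusion

Identifiability decides whether a large enough signal can be recovered, but it allows "large enough" to mean $\sigma p^{1/4}$. This happens for typical sign vectors, far below the drop of the identifiability curve, on designs with polylogarithmic sparse condition number. Theorem 1 shows that no larger exponent occurs among stable designs with such conditioning.

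The example is asymptotic, and we have not optimized the powers of $\log p$. The lower bound makes no claim for bounded $\kappa$, and the upper bound makes no claim for basis pursuit.

## 5 Appendix

### 5.1 Main ideas for the proofs of the theorems

**Theorem 1:** The error of the LASSO is an odd function of the signs and the noise, and it is Lipschitz for the Euclidean norm. A typical sign vector is within $\sqrt{2r\log p}$ flips of any given half of the cube. These flips have Euclidean length of order $(r\log p)^{1/4}$.

**Theorem 2:** The dual solution for $K$ describes an equilibrium of springs, given by $R$, pressed against stops, given by the tests. The chains turn a random support into independent bits. The anchors immobilize the coordinates used to normalize the columns. The polytopes force the gates to compute $T$. Unless the read-out coefficient is large, about $\sqrt N$ nodes then agree, and the read-out constraint is violated by a factor of about $N^{1/4}$ (Lemma 3). Finally, the identity block keeps the effective tuning parameter of order $\max(\lambda,\sigma)$, even when $\lambda=0$ (Lemma 4).

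### 5.2 Proofs

We use the bounded differences, Hoeffding, Chernoff and Gaussian concentration inequalities in their standard forms [4].

#### Proof of Theorem 1

The next lemma is a version of the sparsity bound of [22].

**Lemma 2.** *Let $X$ be $(\kappa,m)$-stable at $\mathcal A$, let $\lambda>0$ and let $\|X'\varepsilon\|_\infty\le\lambda/2$. Then $Q(h)=\frac12\|\varepsilon-Xh\|_2^2+\lambda J_s(h)$ has a minimizer $h$ for which the set*
$$E=\{j:|X_j'(\varepsilon-Xh)|\ge\lambda\}$$
*contains $\mathcal A\cup\mathrm{supp}(h)$ and has fewer than $m$ elements.*

**Proof:** Minimize $Q(h)$ over all sets $B\supset\mathcal A$ of size $m$ and all $h$ supported in $B$. The minimum is attained by item 1. The optimality conditions on $B$ give $\mathcal A\cup\mathrm{supp}(h)\subset E$ and
$$\|Xh\|_2^2=h'X'\varepsilon-\lambda J_s(h)\le\tfrac32\lambda\|h_{\mathcal A}\|_1.$$
Every $j\in E$ has $|X_j'Xh|\ge\lambda/2$. Item 2, applied to $2h/\lambda$, gives $|E|<m$.

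For any $j$, the set $E\cup\{j\}$ is thus contained in an admissible set, on which $h$ is again optimal. So $h$ satisfies the optimality condition at every $j$. □

**Identifiability.** Take $\varepsilon=0$ and $\lambda=1$. The vector $u=-X'Xh$ satisfies $u_{\mathcal A}=s_{\mathcal A}$ and $\|u\|_\infty\le1$, with $|u_j|<1$ outside $E$. If $X\beta=X\beta^*$ and $\|\beta\|_1\le\|\beta^*\|_1$, then $\|\beta\|_1\le u'\beta^*=u'\beta$. So $\beta$ is supported in $E$, and item 1 gives $\beta=\beta^*$.

**Sign recovery.** Let $h$ and $\tilde h$ be given by Lemma 2 for $(s,\varepsilon)$ and $(\tilde s,\tilde\varepsilon)$, where $s$ and $\tilde s$ have support $\mathcal A$. Monotonicity of the subdifferential gives
$$\|X(h-\tilde h)\|_2^2\le(\varepsilon-\tilde\varepsilon)'X(h-\tilde h)-\lambda(s-\tilde s)'(h-\tilde h).$$
By item 1,
$$\|h-\tilde h\|_2\le\kappa\|\varepsilon-\tilde\varepsilon\|_2+\kappa^2\lambda\|s-\tilde s\|_2.\tag{3}$$
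Thus $h(s,\varepsilon)$ is well defined and odd. Extend it to all $\varepsilon$ by first projecting $\varepsilon$ onto the symmetric convex set $\{\|X'\varepsilon\|_\infty\le\lambda/2\}$. This preserves oddness and (3). The noise lies in this set with probability at least $1-2/p$.

Let $M_j(s)=\mathbb E_\varepsilon h_j(s,\varepsilon)$. By Gaussian concentration, with probability at least $1-2/p$, all $j$ satisfy
$$|h_j-M_j(s)|\le2\kappa\sigma\sqrt{\log p}\le\kappa\lambda/2.$$
Since $M_j$ is odd, the sets $\{M_j\le0\}$ and $\{M_j\ge0\}$ each have probability at least $1/2$. By the bounded differences inequality, the Hamming distance from $s$ to such a set is at least $x$ with probability at most $2e^{-x^2/r}$. Take $x=\sqrt{2r\log p}$. By (3), with probability at least $1-4/p$,
$$\max_j|M_j(s)|\le2\kappa^2\lambda(2r\log p)^{1/4}.$$
Hence $\|h\|_\infty\le\tau$ with probability at least $1-8/p$.

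If $\min_{\mathcal A}|\beta_j^*|>2\tau$, then $\beta^*+h$ has signs $s_{\mathcal A}$ on $\mathcal A$, so it satisfies the optimality conditions of the LASSO. Any other solution has the same fit and is supported in $E$, so it equals $\beta^*+h$. Thresholding at $\tau$ gives $s$. □

#### Proof of Lemma 1

Suppose that two blocks of length $2^{k-1}$ are already in the required form. Apply a gate to each pair of corresponding positions. If the blocks have opposite signs, the shorter run cancels against the beginning of the longer one. In all cases the remaining nonzero tokens share one sign.

On $\{0,1\}^2$ a gate is the comparator $(\max,\min)$, and the case of $\{0,-1\}^2$ follows by oddness. Batcher's sorting network [2], which has depth $k(k+1)/2$, therefore moves the nonzero tokens to the front. Gates preserve the sum, and $\sum_{k\le\ell}(1+k(k+1)/2)\le\ell^3$. □

#### Proof of Theorem 2

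Write $\mathcal A=\mathcal A_0\cup\mathcal A_1$ according to the two blocks of $X$. The columns of $K$ other than the read-out split into *groups* of size $L$: the copies of a facet test, the tests of a chain, and the anchors of a test.

Call $\mathcal A$ *regular* if:

- it contains between $\theta L/2$ and $2\theta L$ elements of each group;
- it does not contain the read-out;
- $d\le|\mathcal A_1|\le n/2$.

For a regular support, assign to each free input the sign of the last test of its chain that belongs to $\mathcal A$. Call $s$ *balanced* if:

- the resulting $N$ input tokens have a sum $\Sigma$ with $|\Sigma|\ge w$;
- for each test, the signs of its anchors in $\mathcal A$ have a mean in $[-\delta,\delta]$.

Uniform signs on a regular support are balanced with probability $1-O(1/\ell)$. Indeed, $2\Sigma$ is a sum of $2N$ independent signs, and Hoeffding's inequality applies to the anchors since $\theta L\delta^2=\ell^{13}$.

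**Lemma 3.** *Let $\mathcal A$ be regular and $s$ balanced. Suppose that $h\in\mathbb R^q$ and $y\in\mathbb R^d$ satisfy*
$$\|y+Kh\|_\infty\le\ell^2,\qquad |h_0|\le\delta\Lambda^2v,$$
$$K_j'y=s_j\ \ (j\in\mathcal A_0),\qquad K_j'y\in\mathrm{Sign}(h_j)\ \ (j\notin\mathcal A_0,\ j\ne0).$$
*Then $|K_0'y|\ge v/2$.*

**Proof:** Put $b=y+Kh$ and $\mu_f=h_f/\Lambda^2$. Define $z$ by $\Lambda Rz=y_{\rm nodes}$. The node rows of $y=-Kh+b$ give, coordinatewise,
$$R'Rz+\sum_f\mu_fa_f=O(\delta).\tag{4}$$

*Step 1: the anchors.* Fix a test $f$, and let $k_f$ be the number of its anchors in $\mathcal A$. We have
$$K_{f,k}'y=\bar\gamma y_{f,0}-\gamma^2h_{f,k}+\gamma b_{f,k}.$$
For an anchor in $\mathcal A$, this equals $s_{f,k}$, which determines $h_{f,k}$. For an anchor outside $\mathcal A$, it belongs to $\mathrm{Sign}(h_{f,k})$, which implies $h_{f,k}\,y_{f,0}\ge0$ and, if $h_{f,k}\neq 0$, also $y_{f,0}\ne0$.

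Substituting into $y_{f,0}=-\pi_fh_f-\bar\gamma\sum_kh_{f,k}+b_{f,0}$ yields
$$(\gamma^2+\bar\gamma^2k_f)\,y_{f,0}+\bar\gamma\gamma^2\!\!\sum_{(f,k)\notin\mathcal A}\!\!h_{f,k}=-\gamma^2\pi_fh_f+\bar\gamma\!\!\sum_{(f,k)\in\mathcal A}\!\!(s_{f,k}-\gamma b_{f,k})+\gamma^2b_{f,0}.$$
The two terms on the left have the same sign. Hence
$$|y_{f,0}|\le\gamma^2|h_f|+O(\delta)\le\delta\nu_f|\mu_f|+O(\delta).$$
Row $f$ gives $y_f=-\sqrt{\nu_f}\,h_f/\Lambda+b_f$. Therefore
$$K_f'y=a_f'z-\nu_f^*\mu_f+O(\delta)\qquad\text{for some }\nu_f^*\in[\nu_f/2,2\nu_f].\tag{5}$$
For $f\ne0$, it follows that
$$|a_f'z|\le1+2\nu_f|\mu_f|+O(\delta),\tag{6}$$
$$\mathrm{sign}(\mu_f)\,a_f'z\ge1-O(\delta)\qquad\text{if }f\notin\mathcal A\text{ and }\mu_f\ne0.\tag{7}$$

*Step 2: $z$ is bounded.* Let $Z=1+\|z\|_\infty$. By (5), a facet test in $\mathcal A$ has $|\mu_f|=O(Z/(\delta^2L))$. Each gate has $O(\theta L)$ such tests, so their total contribution to a coordinate of (4) is $O(\theta Z/\delta^3)=O(\delta Z)$. The read-out contributes at most $\delta$.

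Let $F=\sum\mu_fa_f$, where the sum runs over the facet tests outside $\mathcal A$. At input nodes $i$ and output nodes $o$, equation (4) becomes
$$F_i=(1+\eta_i)z_{i^-}-z_i+O(\delta Z),\qquad F_o=-(1+\eta_i)F_i+O(\delta Z)\ \text{ if }o=i^-.\tag{8}$$
If $o$ is not a predecessor, then $F_o=O(\delta Z)$. In particular, $\|F\|_\infty=O(Z)$.

Fix a gate $\Gamma$ and let $M=\max_{a\in\mathcal N}|a'z_\Gamma|$, so that $\|z_\Gamma\|_\infty\le(1+\delta)M$. By (7), all terms of $F_\Gamma'z_\Gamma=\sum\mu_f\,a_f'z$ are nonnegative. The vector $a$ attaining $M$ has at least $L/2$ tests outside $\mathcal A$. By (6), each has $|\mu_f|\ge(M-1-O(\delta))/(2\delta L)$. Thus
$$\frac{M(M-1-O(\delta))}{4\delta}\le F_\Gamma'z_\Gamma=O(ZM),$$
which gives $M\le1+O(\delta Z)$.

For a chain test, (4) gives $\mu_f=O(L^2Z)$, and (6) bounds the corresponding node by $1+O(\delta Z)$. Altogether, $\|z\|_\infty\le1+O(\delta Z)$, so $\|z\|_\infty\le1+O(\delta)$. From now on $Z=O(1)$, and each $z_\Gamma$ is within $O(\delta)$ of a point $z^\circ\in P$.

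By (7), the facet tests of $\Gamma$ outside $\mathcal A$ satisfy $(1-O(\delta))\sum|\mu_f|\le F_\Gamma'z_\Gamma=O(1)$. For every $\tilde z\in P$, we have $F_\Gamma'\tilde z\le\sum|\mu_f|$. Consequently,
$$F_\Gamma'(\tilde z-z^\circ)\le O(\delta)\qquad\text{for all }\tilde z\in P.\tag{9}$$

*Step 3: the chains deliver their bits.* Consider the last test of a chain that belongs to $\mathcal A$, and suppose by symmetry that its sign is $+1$. By (5), its node has value $1+O(\delta)$.

Choose an absolute constant $C$ that covers this error and the error in (7). Let $k$ be the last node of the chain with $z_k\ge1-C\delta$. All later tests lie outside $\mathcal A$ and, by (7), have $\mu_f\le0$. For $j>k$, summing (4) over the nodes $j,\dots,L$ gives
$$L^2(z_j-z_{j-1})\ge-O(1)-O(L\delta).$$
Summing over $j$ gives $z_L\ge1-O(\delta)$. So the last node of each chain is within $O(\delta)$ of the assigned bit.

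*Step 4: a bound on the forces.* Let $i$ be an input node of a gate $\Gamma$, and let $\varsigma\in\{-1,1\}$. Set $n_i=1$ for the first four inputs and $n_i=4$ for the fifth. We claim that
$$\varsigma z_i<1-\sqrt\delta\quad\Longrightarrow\quad\varsigma F_i\le n_i\max_{o\in\Gamma}|F_o|+O(\sqrt\delta).\tag{10}$$
Write $z^\circ$ as the mean of $(x,T(x))$ for a random $x\in\{-1,1\}^5$. The event $x_i=-\varsigma$ has probability $\varpi\ge\sqrt\delta/4$. Flip $x_i$ on this event, which changes at most $n_i$ output bits. The new mean $\tilde z\in P$ satisfies
$$F_\Gamma'(\tilde z-z^\circ)\ge2\varpi\big(\varsigma F_i-n_i\max_o|F_o|\big),$$
and (9) gives (10).

We now prove, by induction from the last layer to the first, that every input node satisfies
$$|F_i|\le\eta_i+2\sqrt\delta,\qquad\text{and}\qquad \varsigma z_i<1-\sqrt\delta\ \Longrightarrow\ \varsigma F_i\le\eta_i-\frac1{32D^2}.\tag{11}$$
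For a gate in layer $k$, the induction hypothesis and (8) give
$$\max_o|F_o|\le(1+\eta^{(k+1)})\eta^{(k+1)}+O(\sqrt\delta)\le\eta^{(k)}-\frac1{16D^2}+O(\sqrt\delta).$$
This bound also holds for outputs that are not predecessors. Note that $\sqrt\delta=o(D^{-2})$. Moreover, either $n_i=1$ and $\eta_i=\eta^{(k)}$, or $\eta_i=1$ and $n_i\eta^{(k)}\le1/D$. So (10) gives the implication in (11).

If instead $\varsigma z_i\ge1-\sqrt\delta$, then (8) gives $\varsigma F_i\le\eta_i+2\sqrt\delta$. Considering both values of $\varsigma$ completes the induction.

*Step 5: the gates compute $T$.* We show by forward induction that each output node is within $11\sqrt\delta$ of the bit computed by the network.

Let $\varsigma$ be the correct bit at an input node $i$. By Step 3 or the induction hypothesis, $\varsigma z_{i^-}\ge1-11\sqrt\delta$. If $\varsigma z_i<1-\sqrt\delta$, then (8) gives $\varsigma F_i\ge\eta_i-O(\sqrt\delta)$, contradicting (11).

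Hence, in the representation of $z^\circ$, each of the five inputs is wrong with probability at most $\sqrt\delta$. The outputs are then within $10\sqrt\delta+O(\delta)\le11\sqrt\delta$ of their correct values.

By Lemma 1, the correct bit at every node of $V$ is $\mathrm{sign}(\Sigma)$. So $|a_0'z|\ge(1-11\sqrt\delta)v$. Since $|\mu_0|\le\delta v$, equation (5) gives $|K_0'y|\ge v/2$. □

We now pass from $K$ to $X$. By scaling, assume $\max(\lambda,\sigma)=1$. Set
$$\rho=\frac{100\sqrt d}{\gamma},\qquad t=\frac{\delta\Lambda^2v}4,\qquad\Delta=\frac{tv}4.$$
For large $\ell$, the choice of parameters gives
$$L\rho\le\Delta\le\rho^2/20,\qquad\rho\le\sqrt n/4,\qquad t\ge10p^{1/4}.\tag{12}$$
Define
$$\Omega=\{\omega\in[-1,1]^n:\omega_i=s_i\text{ on }\mathcal A_1\},$$
$$\mathcal B=\{h\in\mathbb R^q:\|Kh\|_2\le\rho\},\qquad\mathcal S=\{h\in\mathcal B:|h_0|\le t\text{ or }\|Kh\|_2=\rho\}.$$
With $J_s$ restricted to the first block, let
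$$\Psi(h)=\max_{\omega\in\Omega}\Big\{\omega'(\sigma\xi-GKh)-\tfrac\lambda2\|\omega\|_2^2\Big\}+J_s(h).$$

**Lemma 4.** *Let $\mathcal A$ be regular and let $s_{\mathcal A}$ be uniform. With probability $1-o(1)$ over $(s,\xi,G)$, uniformly in $\mathcal A$,*
$$\min_{\mathcal S}\Psi\ge\min_{\mathcal B}\Psi+\Delta/2\qquad\text{for all }\lambda,\sigma\ge0\text{ with }\max(\lambda,\sigma)=1.$$

**Proof:** We use the convex Gaussian min-max theorem [17, Theorem 3], which builds on Gordon's comparison inequality. Let the matrix $H$ and the vectors $g,\tilde g$ have independent standard Gaussian entries. Let $\psi$ be continuous on a product of compact sets, and put
$$\Phi=\min_u\max_\omega\{\omega'Hu+\psi(u,\omega)\},\qquad\phi=\min_u\max_\omega\{\|u\|_2\,g'\omega+\|\omega\|_2\,\tilde g'u+\psi(u,\omega)\}.$$
Then $\mathbb P(\Phi<x)\le2\mathbb P(\phi\le x)$. If the sets are convex and $\psi$ is convex-concave, then also $\mathbb P(\Phi>x)\le2\mathbb P(\phi\ge x)$.

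With $u=Kh$, the auxiliary objective for $\Psi$ is
$$\tilde\Psi(h)=\Theta(\|Kh\|_2,\ \tilde g'Kh)+J_s(h),$$
where
$$\Theta(a,\zeta)=\max_{\omega\in\Omega}\Big\{\omega'\Big(\sigma\xi+\frac{a\,g}{\sqrt n}\Big)+\frac{\zeta\|\omega\|_2}{\sqrt n}-\frac\lambda2\|\omega\|_2^2\Big\}.$$

Let $\mathcal E$ be the event on which the following hold:

- $\|\tilde g\|_2\le2\sqrt d$, $\|\tilde g\|_\infty\le\ell$, $\|g\|_\infty\le\ell$ and $|\sum_{i\in\mathcal A_1}s_ig_i|\le\ell\sqrt n$;
- no two points $(\xi_i,g_i)$ lie on a line through the origin;
- for every open half-plane $W$, and for $W=\mathbb R^2$, the sum $\sum_{i\notin\mathcal A_1}g_i\mathbf 1_W(\xi_i,g_i)$ is within $\ell\sqrt n$ of its mean.

The last item concerns a VC-subgraph class with envelope $|g|$, for which the expected maximal deviation is $O(\sqrt n)$ [20, Theorems 2.6.7 and 2.14.1]. By Markov's inequality, $\mathbb P(\mathcal E)=1-O(1/\ell)$. In Steps 1 and 2 we work on $\mathcal E$, with $s$ balanced.

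*Step 1: the slope of $\Theta$.* Let $0\le a\le\rho$ and $|\zeta|\le2\sqrt d\,\rho$. We claim that every maximizer $\omega$ satisfies
$$a/6-O(\ell)\le\omega'g/\sqrt n\le2a+O(\ell).\tag{13}$$
Put $x_i=\sigma\xi_i+ag_i/\sqrt n$ and $\lambda'=\lambda-\zeta/(\sqrt n\|\omega\|_2)$. Since $\|\omega\|_2^2\ge|\mathcal A_1|\ge d$, (12) gives $|\lambda'-\lambda|\le1/2$.

If $\lambda'>0$, the optimality conditions give $\omega_i=[x_i/\lambda']$ outside $\mathcal A_1$.

If $\lambda'\le0$, then $\sigma=1$. For $i\notin\mathcal A_1$, changing the sign of $\omega_i$ shows that $\omega_ix_i\ge0$. If $|\omega_i|<1$, then $x_i=\lambda'\omega_i$, which forces $x_i=0$. This occurs for at most one index, and elsewhere $\omega_i=\mathrm{sign}(x_i)$.

Let $U$ be uniform on $[-1,1]$ and put $\lambda'_+=\max(\lambda',0)$. In both cases, apart from at most one index,
$$\omega_i=2\,\mathbb P_U(x_i+\lambda'_+U>0)-1\qquad(i\notin\mathcal A_1).$$
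The event $\mathcal E$ and Gaussian integration by parts then give
$$\frac{\omega'g}{\sqrt n}=2\varphi\,\Big(1-\frac{|\mathcal A_1|}n\Big)a+O(\ell),$$
where $\varphi$ is the density at 0 of $\mathcal N(0,\sigma^2+a^2/n)+\lambda'_+U$. We have $\varphi\le1$ because $\max(\sigma,\lambda'_+)\ge1/2$. We have $\varphi\ge1/6$ because this law is symmetric and unimodal with variance at most 3. This proves (13).

*Step 2: a gap for $\tilde\Psi$.* The function $\Theta$ is convex. Its subgradients are the convex combinations of the vectors $(\omega'g,\|\omega\|_2)/\sqrt n$ over the maximizers $\omega$. If $\|Kh\|_2=\rho$, then integrating (13) and using (2) gives
$$\tilde\Psi(h)-\tilde\Psi(0)\ge\frac{\rho^2}{12}-O(\ell\rho)-2\sqrt d\,\rho-\frac{\sqrt d\,\rho}\gamma\ge\frac{\rho^2}{20}\ge\Delta.\tag{14}$$

Let $h^\star$ minimize $\tilde\Psi(h)+\frac v4|h_0|$ over $\{h\in\mathcal B:|h_0|\le2t\}$. By (14), $\|Kh^\star\|_2<\rho$.

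Suppose that $|h_0^\star|<2t$. Then $h^\star$ is an unconstrained local minimizer. The chain rule for Lipschitz functions [7, Theorem 2.3.9] provides a vector $y$ such that
$$K'y\in\partial J_s(h^\star)+[-v/4,v/4]\,e_0,\qquad y=-\alpha u-\alpha'\tilde g.$$
Here $\alpha$ obeys the bounds (13) with $a=\|Kh^\star\|_2$, and $0\le\alpha'\le1$. The vector $u$ is $Kh^\star/a$ if $a>0$, and has norm at most 1 if $a=0$.

Thus $\|y+\chi Kh^\star\|_\infty=O(\ell)$ for some $\chi\in[1/6,2]$. Also $|\chi h_0^\star|\le4t=\delta\Lambda^2v$. Lemma 3, applied to $\chi h^\star$, gives $|K_0'y|\ge v/2$. This contradicts $|K_0'y|\le1+v/4$.

Hence $|h_0^\star|=2t$. Every $h\in\mathcal B$ with $|h_0|\le t$ therefore satisfies $\tilde\Psi(h)\ge\tilde\Psi(h^\star)+\Delta$. Together with (14), this gives
$$\min_{\mathcal S}\tilde\Psi\ge\min_{\mathcal B}\tilde\Psi+\Delta.\tag{15}$$

*Step 3: transfer to $\Psi$.* With probability $1-o(1)$, the vector $s$ is balanced, $\|\xi\|_1\le n$ and $\mathbb P(\mathcal E\mid s,\xi)\ge1/2$. Fix such a pair $(s,\xi)$, and fix $(\lambda,\sigma)$.

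Both minima in (15) are $\sqrt2\rho$-Lipschitz functions of $(g,\tilde g)$. By (12), each deviates from its mean by $\Delta/10$ or more with probability at most $2e^{-L^2/400}$. Since (15) holds with probability at least $1/2$, the two means differ by at least $0.8\Delta$.

Apply the first part of the min-max theorem to $\mathcal S$ and the second part to $\mathcal B$. Except with probability $8e^{-L^2/400}$ over $G$,
$$\min_{\mathcal S}\Psi-\min_{\mathcal B}\Psi\ge0.6\Delta.$$
Take a union bound over a grid of mesh $1/n$ in $(\lambda,\sigma)$, which has $O(n)$ points. Moving to the nearest grid point changes $\Psi$ by at most 2, and the lemma follows. □

**End of the proof of Theorem 2.**

*Properties of $G$.* We use the following bound [8]. Each extreme singular value of a standard Gaussian $n'\times d$ matrix leaves the interval $[\sqrt{n'}-\sqrt d-x,\ \sqrt{n'}+\sqrt d+x]$ with probability at most $e^{-x^2/2}$.

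Take $x=0.4\sqrt n$ and note that $\binom n{2m}\le e^{0.06n}$. With probability $1-o(1)$:

- $\|G\|\le2$;
- after deleting any $2m$ rows of $G$, the smallest singular value is at least $1/2$;
- $\max_j|c_j-1|\le\ell/\sqrt n$, by Gaussian concentration.

Moreover, $GK$ has a density by (2). So each column of the first block has a conditional density on the sphere, given the others. It almost surely avoids the affine span of any $n$ other signed columns. Since the columns of $Id_n$ are independent, $X$ is almost surely in general position.

*Identifiability.* Write a vector of $\mathbb R^p$ as $\beta=((c_jh_j)_j,\,x)$, so that $X\beta=GKh+x$. If $x$ has at most $2m$ nonzero components, then deleting the corresponding rows gives $\|Kh\|_2\le2\|X\beta\|_2$. Hence
$$\|(c_jh_j)_j\|_2\le\frac4\gamma\|X\beta\|_2,\qquad\|x\|_2\le5\|X\beta\|_2.$$
Also $\|X\|\le4L+1$. The singular value bounds therefore hold with $\kappa=5/\gamma=5\ell^{468}$, which is at most $(\log p)^{500}$ for large $\ell$.

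If $\|X\beta\|_2^2\le3\|\beta_{\mathcal A}\|_1$, the same inequalities give $\|X\beta\|_2\le12\sqrt d/\gamma+15\sqrt r$. The number of indices with $|X_j'X\beta|\ge1$ is then at most
$$q+\|X\beta\|_2^2\le d+288d/\gamma^2+450r.$$
This is smaller than $m$ when $r\le n/10^5$. So $X$ is stable at all these supports, and Theorem 1 gives identifiability.

*Choice of the supports and of $G$.* Let $r=\lfloor\theta p\rfloor$. A uniform support of size $r$ is regular with probability $1-o(1)$. This follows from Chernoff's bound for sampling without replacement, since $\theta L=\ell^{39}$, $\theta\to0$ and $r\ge2d$.

For the last part of the theorem, fix a regular support with $|\mathcal A_1|=d$. Its size is at most $2d$, and $20\kappa^4d\le m$, so (1) holds.

By Lemma 4, Fubini's theorem and Markov's inequality, we can fix a matrix $G$ that has all the properties above and for which the conclusion of Lemma 4 holds with probability $1-o(1)$ under both laws of $s$. We now work on this event, with $\mathcal A$ regular.

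*Failure of sign recovery.* Suppose that $\mathrm{sign}(\hat\beta_{\mathcal A})=s_{\mathcal A}$, since otherwise (i) and (ii) are immediate. Write $\hat\beta-\beta^*=((c_jh_j)_j,\,x)$.

For every $\lambda\ge0$, the optimality conditions provide a vector $\omega$ with
$$\lambda\omega=\sigma\xi-GKh-x,\qquad X'\omega\in\partial\|\cdot\|_1(\hat\beta).$$
The conditions on the identity block say that $\omega\in\Omega$ attains the maximum in $\Psi(h)$. The conditions on the first block then say that $h$ minimizes the convex function $\Psi_c$, obtained from $\Psi$ by replacing $J_s(h)$ with $J_s((c_jh_j)_j)$.

On $\mathcal B$, we have
$$|\Psi_c-\Psi|\le\frac{\ell}{\sqrt n}\cdot\frac{\sqrt d\,\rho}\gamma\le\rho\le\frac\Delta L.$$
Lemma 4 thus gives $\min_{\mathcal S}\Psi_c>\min_{\mathcal B}\Psi_c$. The set $\mathcal S$ contains the boundary of $\mathcal B$, so convexity forces $h\in\mathcal B\setminus\mathcal S$. The read-out is a null variable, and by (12),
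$$|\hat\beta_0|=c_0|h_0|>t/2\ge5p^{1/4}.$$
This proves (i).

Every chain meets $\mathcal A$, so $|\mathcal A_0|\ge N$. As $\|h\|_2\le\rho/\gamma$, some $j\in\mathcal A_0$ satisfies
$$|\hat\beta_j-\beta_j^*|\le\frac{2\rho}{\gamma\sqrt N}=\ell^{O(1)}\le p^{1/4}.$$
If $\|\beta^*\|_\infty\le p^{1/4}$, then $|\hat\beta_j|\le2p^{1/4}<|\hat\beta_0|$. Any threshold that removes the null variable $0$ also removes the active variable $j$. This proves (ii). □
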